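\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Information-Theoretic Bounds on the Moments of the Generalization Error at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moments of the generalization error describe how far the empirical risk of a learning algorithm can stray from its population risk. Aminian, Toni and Rodrigues bounded them, for $\sigma$-subgaussian losses, by the power information of order $t$ between the $n$ training samples and the hypothesis. We determine the best possible bound under the same assumptions. If $D$ is the corresponding R\'enyi divergence, the largest squared $L^m$ norm of the generalization error is
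\[
\frac{\sigma^2}{n}\Big(2D-\log\big(1+e^{-D/n}\min\{n,D\}\big)+O_{m,t}(1)\Big).
\]
The negative logarithmic term cannot be obtained from Hoeffding's inequality, on which the best existing bounds rest. For $2D\ge mt/(t-1)$ we give a version whose additive error is a universal constant. We find the constant term exactly when $1\ll D\ll n$ and when $ne^{-D/n}\to0$. We also determine the worst-case moment itself up to a universal factor for all $m,t,n,D$, and prove a sharp high-probability bound.
\end{abstract}

\section{Introduction}

A supervised learning algorithm chooses its hypothesis by looking at a training set, so its empirical risk is a biased estimate of its population risk. The information-theoretic approach controls the difference, called the generalization error, by the dependence between the training set and the hypothesis.

One line of work treats the average of this error. Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} bounded it by mutual information. Refinements use individual samples~\cite{bu} or conditional mutual information~\cite{steinke}.

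A second line treats its tails. Esposito, Gastpar and Issa~\cite{egi1,egi2} obtained exponential tail bounds from R\'enyi divergence and Sibson's information, and Hellstr\"om and Durisi~\cite{hd} obtained bounds from the information density. Liu, Fan and G\"und\"uz~\cite{liu} recently gave change of measure inequalities that are optimal for a single event. In~\cite{egi1,egi2,liu}, the probability of a large error for a fixed hypothesis is estimated by Hoeffding's inequality.

Aminian, Toni and Rodrigues~\cite{atr} studied moments of all orders. Their main result~\cite[Theorem~2]{atr} states that, for a $\sigma$-subgaussian loss, conjugate exponents $t,q>1$ and an integer $mq>2$,
\begin{equation}\label{eq:atr}
\big|\E[\gen^m]\big|\le \sigma^m\Big(\frac{mq}{n}\Big)^{m/2}e^{m/e}\big(I_P^{(t)}(W;S)+1\big)^{1/t},
\end{equation}
where $I_P^{(t)}$ is the power information. The second moment is also bounded by mutual information in~\cite{atr,haru}. In terms of the R\'enyi divergence $D=\frac1{t-1}\log(I_P^{(t)}+1)$, the bound~\eqref{eq:atr} grows exponentially. Integrating the tail bound of~\cite{egi1} does better for large $D$: it bounds the squared $L^m$ norm of the error by $\frac{\sigma^2}{n}(2D+O_{m,t}(1))$. This is the best bound we know of in this setting.

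We show that it can be improved by an unbounded additive term, and we identify the optimal bound. The improvement is related to the ``missing factor'' in Hoeffding's inequality, which is known for bounded summands through the work of Talagrand~\cite{talagrand}, Bentkus~\cite{bentkus}, and Fan, Grama and Liu~\cite{fgl}. We use exponential tilting as in~\cite{talagrand,fgl}, but need estimates that are uniform over all subgaussian laws and all sizes of deviation.

The paper makes four contributions.
\begin{enumerate}
\item We prove a local estimate for exponentially tilted sums of i.i.d.\ subgaussian variables that is optimal up to a universal factor for every $n$ (Theorem~\ref{thm:local}).
\item We determine the worst-case normalized squared $L^m$ norm of the generalization error up to a universal additive constant whenever $2D\ge mq$ (Theorem~\ref{thm:main}). The remaining range is settled up to a universal factor on the moment (Proposition~\ref{prop:small}).
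\item We compute the constant term exactly in two asymptotic regimes (Theorem~\ref{thm:exact}).
\item We prove a single-draw high-probability bound with the same logarithmic gain, and a matching lower bound (Theorem~\ref{thm:tail}).
\end{enumerate}

Logarithms are natural and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. A constant depends on a parameter only if that parameter appears as a subscript.

\section{Problem Formulation}

The training set $S=(Z_1,\dots,Z_n)$ has law $P_S=\mu^{\otimes n}$. A learning algorithm is a Markov kernel $P_{W|S}$ with values in a hypothesis class $\mathcal W$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, the generalization error and its normalized version are
\[
\gen=\int\ell(W,z)\,\mu(dz)-\frac1n\sum_{i=1}^n\ell(W,Z_i),\qquad X=\frac{\sqrt n}{\sigma}\,\gen .
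\]
Call $Y$ \emph{standard subgaussian} if $\E e^{\lambda Y}\le e^{\lambda^2/2}$ for all real $\lambda$. This implies $\E Y=0$ and $\E Y^2\le1$. As in~\cite{atr}, the loss is assumed $\sigma$-subgaussian: for each $w$, the variable $(\E\ell(w,Z)-\ell(w,Z))/\sigma$ is standard subgaussian when $Z\sim\mu$.

Let $1<t<\infty$ and $q=t/(t-1)$. The R\'enyi divergence and the power information of order $t$ are
\[
D_t(P\|Q)=\frac1{t-1}\log\E_Q\Big[\Big(\frac{dP}{dQ}\Big)^t\Big],\qquad
I_P^{(t)}(W;S)=e^{(t-1)D_t(P_{W,S}\|P_W\otimes P_S)}-1,
\]
with $D_t=\infty$ if $P\not\ll Q$. The case $t=2$ is the chi-square information. Throughout, $I\ge0$ is a budget for the power information and
\[
D=\frac{\log(1+I)}{t-1},\qquad\text{so that}\qquad (1+I)^{1/t}=e^{D/q}.
\]
For real $m\ge1$, we study
\begin{equation}\label{eq:M}
M=M_{m,t}(n,D)=\sup\big\{\E|X|^m:\ I_P^{(t)}(W;S)\le I\big\}.
\end{equation}
The supremum is over all data distributions, hypothesis classes, $\sigma$-subgaussian losses and algorithms with $n$ samples. Thus $(\sigma^2/n)^{m/2}M$ is the best bound on $\E|\gen|^m$ under the assumptions of~\eqref{eq:atr}.

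\begin{remark}\label{rem:sibson}
Our upper bounds use only that $D_t(P_{W,S}\|Q_W\otimes P_S)\le D$ for some law $Q_W$. They therefore also hold when $D$ is Sibson's information, the minimum of this divergence over $Q_W$. Our lower bounds use finite sets $\mathcal Z$ and $\mathcal W$.
\end{remark}

\section{Sharp Bounds on Moments of Generalization Error}

The first result concerns a fixed hypothesis. Let $Y_1,\dots,Y_n$ be independent copies of a standard subgaussian $Y$, and let $T=n^{-1/2}\sum_iY_i$. For $x>0$ and $h\ge0$ define
\[
\omega_x(A)=\E\big[e^{xT-x^2/2}\one\{T\in A\}\big],\qquad
\kappa_n(x,h)=\min\Big\{1,\ e^{x^2/(4n)}\Big(\frac1{\sqrt n}+\frac{h}{1+x/\sqrt n}\Big)\Big\}.
\]
Hoeffding's inequality uses only that the measure $\omega_x$ has total mass at most one. We determine how much of that mass a short interval can carry.

\begin{theorem}\label{thm:local}
Let $n\ge1$.
\begin{enumerate}
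\item[(a)] For every standard subgaussian $Y$, every $x>0$, every $h\ge1/x$ and every interval $J$ of length at most $h$,
\[
\omega_x(J)\le C\kappa_n(x,h).
\]
\item[(b)] For every $x\ge4$ there is a two-valued standard subgaussian $Y$ such that, for all $h\in[0,1]$,
\[
\min\big\{\omega_x([x-h,x]),\ \omega_x([x,x+h])\big\}\ge c\,\kappa_n(x,h).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Our main result follows by applying Theorem~\ref{thm:local} at a length $h$ determined by $m$, $t$ and $D$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $n\ge1$, $m\ge1$, $t>1$ and $D$ with $\Delta:=2D-mq\ge0$,
\begin{equation}\label{eq:main}
\left|M^{2/m}-2D+\log\left(1+e^{-D/n}\min\Big\{n,\ \Big(1+\frac Dn\Big)\frac{\Delta^2}{q(\Delta+m)}\Big\}\right)\right|\le C .
\end{equation}
For integer $m$, the same holds if $\E|X|^m$ is replaced by $|\E X^m|$ in~\eqref{eq:M}.
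\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The formula simplifies when the error may depend on $m$ and $t$.

\begin{corollary}\label{cor:fixed}
For all $n\ge1$ and $D\ge0$,
\[
\Big|M^{2/m}-2D+\log\big(1+e^{-D/n}\min\{n,D\}\big)\Big|\le C_{m,t}.
\]
\end{corollary}
\begin{proof}
If $D\ge mq$, then $\Delta^2/(q(\Delta+m))$ lies between $D/(2q)$ and $2D$. Since $\min\{n,(1+D/n)D\}\asymp\min\{n,D\}$, the claim follows from Theorem~\ref{thm:main}. For $D<mq$ all three terms are bounded in terms of $m$ and $t$, because $M$ is nondecreasing in $D$.
\end{proof}

The gain over $2D$ is therefore $\log(1+D)+O_{m,t}(1)$ for $D\le n$. It then decreases like $\log n-D/n$, and it is bounded once $D\ge n\log n$. The case $m=1$ gives a bound on the average error.

\begin{corollary}\label{cor:avg}
If $I_P^{(t)}(W;S)\le I$, then
\[
|\E[\gen]|\le\E|\gen|\le\frac{\sigma}{\sqrt n}\sqrt{2D-\log\big(1+e^{-D/n}\min\{n,D\}\big)+C_t}.
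\]
\end{corollary}
\begin{proof}
Take $m=1$ in Corollary~\ref{cor:fixed}.
\end{proof}

The bound of~\cite{xu} has twice the mutual information under the root. Mutual information can be much smaller than $D$, so neither bound dominates the other. For a deterministic algorithm whose output is uniform on $N$ hypotheses, both information measures equal $\log N$. Corollary~\ref{cor:avg} then saves $\log\log N-O(1)$ under the root when $1\le\log N\le n$. This is the familiar correction for Gaussian maxima, here valid for all subgaussian losses.

Our proof of Theorem~\ref{thm:main} gives a large value of $C$. Omitting Theorem~\ref{thm:local} from that proof yields bounds with small explicit constants.

\begin{proposition}\label{prop:explicit}
For all parameters, $M\le2^{1/q}(mq/e)^{m/2}(1+I)^{1/t}$. If $2D+2\log2\ge mq$, then also
\begin{equation}\label{eq:explicit}
M^{2/m}\le 2D+2\log 2 .
\end{equation}
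\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first bound is what the argument of~\cite{atr} gives with the moment estimate of~\cite{bk}, and it is always smaller than the bound given by~\eqref{eq:atr}. The second is at most the first whenever it applies. We next identify the constant term at both ends of the range of $D/n$. Put
\[
\varsigma(v)=\Gamma(v+1)(e/v)^v,\qquad v>0 .
\]

\begin{theorem}\label{thm:exact}
Fix $m\ge1$ and $t>1$.
\begin{enumerate}
\item[(a)] If $D\to\infty$ and $D/n\to0$, then
\[
M^{2/m}=2D-\log(\pi D)+2\log\varsigma(q)+o(1).
\]
For chi-square information this reads $M^{2/m}=2D-\log(4\pi D)+4+o(1)$.
\item[(b)] If $ne^{-D/n}\to0$, then $M^{2/m}=2D+2\log2+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

We can now compare with earlier methods. The tail bound of~\cite[Corollary~6]{egi1} is $\PP(|X|>x)\le(2e^{D-x^2/2})^{1/q}$. It is integrated there for $m=1$. For general $m$ it gives
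\begin{equation}\label{eq:egi}
M\le\E\big[(2D+2\log2+2q\mathcal E)^{m/2}\big],
\end{equation}
where $\mathcal E$ is a standard exponential variable. No change of measure inequality, including those of~\cite{liu}, can bring the bound on $M^{2/m}$ below $2D+2\log2$ if it is combined only with Hoeffding's bound $\min\{1,2e^{-x^2/2}\}$. Indeed, conditioning a law with exactly this tail on $\{X^2\ge2D+2\log2\}$ costs divergence $D$. Likewise, an argument that uses only the subgaussian property of $X$ under the product measure applies equally to $n=1$. By Theorem~\ref{thm:exact}(b) it cannot go below $2D+2\log2-o(1)$ as $D\to\infty$. For $1\ll D\le n$, Theorem~\ref{thm:main} is below both limits by $\log D-O_{m,t}(1)$.

It remains to treat $2D\le mq$.

\begin{proposition}\label{prop:small}
Let $2D\le mq$ and $n\ge1$. If $m\ge2$, then
\begin{equation}\label{eq:small}
c\Big(\frac me\Big)^{m/2}\big(1+q^{m/2}I^{1/t}\big)\le M\le\Big(\frac me\Big)^{m/2}\big(4+6q^{m/2}I^{1/t}\big).
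\end{equation}
If $1\le m<2$, then $M\asymp(1+D)^{m/2}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\begin{remark}
These results determine $M$ itself up to a universal factor for all parameters, with no loss exponential in $m$. To see this for $2D\ge mq$, write~\eqref{eq:main} as $|M^{2/m}-s_0|\le C$. The logarithm in~\eqref{eq:main} is at most $\Delta$, so $s_0\ge m$. If $s_0\ge2C$, then $(1\pm C/s_0)^{m/2}\asymp1$ and $M\asymp s_0^{m/2}$. Otherwise $m$ and $s_0$ are bounded, and the same conclusion follows from $M\ge M_{m,t}(n,0)\ge c$.
\end{remark}

\section{Sharp High Probability Bounds}

Theorem~\ref{thm:local} also determines the best bound for a single draw of the hypothesis.

\begin{theorem}\label{thm:tail}
Let $\delta\in(0,1)$, and put
\[
R=D+q\log\frac1\delta,\qquad \Psi=2R-\log\big(1+e^{-R/n}\min\{n,2R\}\big).
\]
If $I_P^{(t)}(W;S)\le I$, then with probability at least $1-\delta$ under $P_{W,S}$,
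\[
\gen^2\le\frac{\sigma^2}{n}(\Psi+C).
\]
Conversely, if $I\ge q-1$, there is a learning problem with $I_P^{(t)}(W;S)\le I$ in which $\gen^2\ge\frac{\sigma^2}{n}(\Psi-C)$ with probability greater than $\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

In place of $\Psi+C$, the bound of~\cite[Theorem~4]{atr} has $2e^{1+2/e}R\approx11.3R$ and requires $R$ to be an integer larger than $2$. The bound of~\cite[Corollary~6]{egi1} has $2R+2\log2$. Theorem~\ref{thm:tail} improves on the latter by $\log R-O(1)$ for $1\le R\le n$.

\section{Numerical Example}

Take the fourth moment and chi-square information, so that $m=4$ and $t=q=2$. The table evaluates the closed-form bounds on $M^{1/2}$, the worst case of $\frac n{\sigma^2}(\E[\gen^4])^{1/2}$.

\begin{center}
\begin{tabular}{c|ccc|c}
$1+I$ & Bound \eqref{eq:atr} & Bound \eqref{eq:egi} & Bound \eqref{eq:explicit} & $2D-\log(4\pi D)+4$\\ \hline
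$10^{4}$ & $167$ & $24.1$ & $19.8$ & $17.7$\\
$10^{8}$ & $1.67\cdot10^3$ & $42.4$ & $38.2$ & $35.4$\\
$10^{16}$ & $1.67\cdot10^5$ & $79.2$ & $75.1$ & $71.5$
\end{tabular}
\end{center}

The three bounds hold for every $n$. The last column is the expansion of Theorem~\ref{thm:exact}(a) without its $o(1)$ term, so it is an approximation for $n\gg D$ and not a bound.

\section{Conclusion}

We have determined the optimal moment bounds for the generalization error of subgaussian losses under a power information constraint. They contain a negative logarithmic term that depends on the sample size, and the same term appears in the optimal single-draw bound. The exact constant term between the two regimes of Theorem~\ref{thm:exact} remains open, as does a good numerical value for the constant in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{russo} D.~Russo and J.~Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, pp.~302--323, 2020.
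\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{bu} Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~1, pp.~121--130, 2020.
\bibitem{steinke} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{egi1} A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Robust generalization via $\alpha$-mutual information,'' arXiv:2001.06399, 2020.
\bibitem{egi2} A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' arXiv:1912.01439, 2019.
\bibitem{hd} F.~Hellstr\"om and G.~Durisi, ``Generalization bounds via information density and conditional information density,'' arXiv:2005.08044, 2020.
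\bibitem{liu} Y.~Liu, Y.~Fan, and D.~G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' arXiv:2602.07999, 2026.
\bibitem{atr} G.~Aminian, L.~Toni, and M.~R.~D. Rodrigues, ``Information-theoretic bounds on the moments of the generalization error of learning algorithms,'' arXiv:2102.02016, 2021.
\bibitem{haru} H.~Harutyunyan, M.~Raginsky, G.~Ver Steeg, and A.~Galstyan, ``Information-theoretic generalization bounds for black-box learning algorithms,'' arXiv:2110.01584, 2021.
\bibitem{talagrand} M.~Talagrand, ``The missing factor in Hoeffding's inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~31, pp.~689--702, 1995.
\bibitem{bentkus} V.~Bentkus, ``On Hoeffding's inequalities,'' \emph{Ann. Probab.}, vol.~32, pp.~1650--1673, 2004.
\bibitem{fgl} X.~Fan, I.~Grama, and Q.~Liu, ``Sharp large deviation probabilities for sums of independent bounded random variables,'' arXiv:1206.2501, 2012.
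\bibitem{bk} V.~V. Buldygin and Yu.~V. Kozachenko, \emph{Metric Characterization of Random Variables and Random Processes}. AMS, 2000.
\bibitem{esseen} C.-G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~9, pp.~290--308, 1968.
\bibitem{petrov} V.~V. Petrov, \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{ks} M.~Kearns and L.~Saul, ``Large deviation methods for approximate probabilistic inference,'' in \emph{UAI}, 1998.
\bibitem{berend} D.~Berend and A.~Kontorovich, ``On the concentration of the missing mass,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{scp} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
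\bibitem{dn} J.~Duchi and H.~Namkoong, ``Learning models with uniform performance via distributionally robust optimization,'' arXiv:1810.08750, 2018.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Put $a=x/\sqrt n$. Since $e^{a^2/4}\ge(1+a)/2$, we have
\begin{equation}\label{eq:kappa1}
\kappa_n(x,1)\ge1/2,
\end{equation}
which will be used in later appendices.

\subsection{Upper bound}

Let $\psi(\lambda)=\E e^{\lambda Y}$ and $r=\psi(a)e^{-a^2/2}\le1$. Under $\tP$, let the $Y_i$ be i.i.d.\ with density $e^{ay}/\psi(a)$ relative to the law of $Y$. Then
\begin{equation}\label{eq:tilt}
\omega_x(J)=r^n\,\tP(T\in J)\le1 .
\end{equation}
It thus suffices to show $\omega_x(J)\le Ce^{a^2/4}\big(n^{-1/2}+h/(1+a)\big)$.

Esseen's inequality~\cite{esseen}, \cite[Chapter~2]{petrov} states that a sum of $n$ i.i.d.\ real variables $Y_i$ falls in any given interval of length $l>0$ with probability at most $C\big(n\E\min\{1,(Y_1-Y_2)^2/l^2\}\big)^{-1/2}$. Applying it under $\tP$ with $l=h\sqrt n$ gives, for $d,\rho>0$,
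\begin{equation}\label{eq:esseen}
\tP(|Y_1-Y_2|\ge d)\ge\rho\quad\Longrightarrow\quad \tP(T\in J)\le C\rho^{-1/2}\big(n^{-1/2}+h/d\big).
\end{equation}
We show that either $r^n$ is small or~\eqref{eq:esseen} applies with suitable $d$ and $\rho$.

\emph{Case $a\ge8$.} If $r\le1/2$, then $r^n\le n^{-1/2}$ and we are done. If $r>1/2$, Markov's inequality gives
\[
\tP(Y\le a-2)\le e^{2(a-2)}\frac{\psi(a-2)}{\psi(a)}\le\frac{e^{-2}}r\le\frac12 .
\]
Next, $e^{aY}\ge1+aY$, $\E(1+aY)^2\le1+a^2$ and $\PP(Y>a/2)\le e^{-a^2/8}$. By the Cauchy--Schwarz inequality,
\[
\E\big[e^{aY}\one\{Y\le a/2\}\big]\ge1-\E\big[(1+aY)\one\{Y>a/2\}\big]\ge1-\sqrt{1+a^2}\,e^{-a^2/16}\ge\frac12 .
\]
Hence $\tP(Y\le a/2)\ge e^{-a^2/2}/2$. As $a-2-a/2\ge a/4$, we can use~\eqref{eq:esseen} with $d=a/4$ and $\rho=e^{-a^2/2}/4$. This gives the required bound.

\emph{Case $a<8$.} It suffices to prove $\omega_x(J)\le C(n^{-1/2}+h)$. If $\psi(a)\le e^{a^2/4}$, then $r^n\le e^{-x^2/4}\le1/x\le h$. Otherwise
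\[
\frac{a^2}4\le\E\big[e^{aY}-1-aY\big]\le\frac{a^2}2\E\big[Y^2e^{8|Y|}\big]\le\frac{a^2}2\sqrt{\E Y^2\cdot\E\big[Y^2e^{16|Y|}\big]} .
\]
The last expectation is bounded by a universal constant, so $\E Y^2\ge c$. Also $\E(Y_1-Y_2)^4\le C$. By the Paley--Zygmund inequality, there is a universal $d>0$ for which $A=\{|Y_1-Y_2|\ge d\}$ has $\PP(A)\ge c$. By Cauchy--Schwarz,
\[
\PP(A)^2\le\tP(A)\,\psi(a)^2\psi(-a)^2\le e^{128}\,\tP(A).
\]
So~\eqref{eq:esseen} applies with universal $d$ and $\rho$. This proves (a).

\subsection{Lower bound}

For $0<p<1/2$ define
\[
\Lambda=\Lambda(p)=\log\frac{1-p}p,\qquad \beta(p)=\sqrt{\frac{2\Lambda}{1-2p}},\qquad \xi(p)=\sqrt n\,\beta(p)(1-2p).
\]
Let $B$ be Bernoulli$(p)$. The Kearns--Saul inequality~\cite{ks,berend} states that $\E e^{\lambda(B-p)}\le\exp\big(\lambda^2(1-2p)/(4\Lambda)\big)$ for all real $\lambda$. Thus $Y=\beta(p)(B-p)$ is standard subgaussian. If $V$ counts the zeros among $B_1,\dots,B_n$, then
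\[
T=\sqrt n\,\beta(p)(1-p-V/n),\qquad e^{\xi(p) T-\xi(p)^2/2}=\prod_{i=1}^ne^{\Lambda(2B_i-1)} .
\]
The product is the density of a probability measure $\PP'$ under which $V$ is Binomial$(n,p)$.

We choose $p$ so that $T$ has an atom exactly at $x$, corresponding to a value of $V$ near $np$. Since $1-2p=\tanh(\Lambda/2)$, we have $\beta^2=2\Lambda\coth(\Lambda/2)$ and $\xi^2/n=2\Lambda\tanh(\Lambda/2)$. Therefore $\beta$ decreases in $p$, and some $p_0$ satisfies $\xi(p_0)=x$. At $p_0$ we have $\Lambda\ge a^2/2$, and
\[
p_0\le e^{-a^2/2},\qquad \beta(p_0)^2=a^2+\frac{4\Lambda}{\sinh\Lambda}\le a^2+4 .
\]
Let $k=\lfloor np_0\rfloor$ and $p_1=2p_0-k/n\in[p_0,p_0+1/n)$. Then $p_1<1/2$. For $n\le2$ this follows from $p_1\le2p_0\le2e^{-4}$. For $n\ge3$ it follows from
\[
n(1-2p_0)=\frac{na}{\beta(p_0)}\ge\Big(\frac1{n^2}+\frac4{nx^2}\Big)^{-1/2}>2 .
\]
The continuous function $p\mapsto\sqrt n\,\beta(p)(1-p-k/n)$ is at least $x$ at $p_0$. At $p_1$ it equals $\sqrt n\,\beta(p_1)(1-2p_0)\le x$. Fix $p\in[p_0,p_1]$ where it equals $x$. With $d=\beta(p)/\sqrt n$, we then have
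\begin{equation}\label{eq:lattice}
T=x+d(k-V),\qquad k\le np\le k+2,\qquad p\le2e^{-a^2/2},\qquad\beta(p)\le a+2 .
\end{equation}

Let $j$ be an integer with $|j-k|\le\sqrt k$. Then $0\le j\le2k<n$. Moreover $j-np\le\sqrt{np}$ and $np-j\le\min\{np,2+\sqrt{np}\}\le2\sqrt{np}$. So the binary relative entropy satisfies
\[
n\,\mathrm{kl}(j/n\,\|\,p)\le\frac{(j-np)^2}{np(1-p)}\le8 .
\]
For $0<j<n$ one has $\binom nj\ge\sqrt{n/(8j(n-j))}\,e^{nH_2(j/n)}$, where $H_2$ is the binary entropy in nats~\cite[Lemma~17.5.1]{ct}. Including the immediate case $j=0$, we get
\[
\PP'(V=j)\ge\frac{e^{-n\,\mathrm{kl}(j/n\|p)}}{\sqrt{8(1+j)}}\ge\frac c{\sqrt{1+np}} .
\]
Let $J$ be $[x-h,x]$ or $[x,x+h]$. At least $\frac12(1+\min\{h/d,\sqrt k\})$ of these values of $j$ put $T$ in $J$. Since $1+\sqrt k\ge\sqrt{(1+np)/3}$, it follows from~\eqref{eq:lattice} that
\[
\PP'(T\in J)\ge c\min\Big\{1,\frac{1+h/d}{\sqrt{1+np}}\Big\}
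\ge c\min\Big\{1,\frac1{\sqrt p}\Big(\frac1{\sqrt n}+\frac h{\beta(p)}\Big)\Big\}\ge c\,\kappa_n(x,h).
\]
For the middle step, consider $np\le1$ and $np>1$ separately. Finally, $|y-x|\le1$ implies
\[
xy-x^2/2\ge y^2/2-1/2\ge\xi(p)y-\xi(p)^2/2-1/2 .
\]
Hence $\omega_x(J)\ge e^{-1/2}\PP'(T\in J)$, which proves (b).

\section{Two Auxiliary Lemmas}

Let $Y$ be standard subgaussian with finitely many values. Call a function $f\ge0$ on the support of $T$ \emph{admissible} if $\E f(T)=1$ and $\E f(T)^t\le1+I$. The first lemma turns such a function into a learning algorithm. Its selection rule is the likelihood encoder of~\cite{scp}.

\begin{lemma}\label{lem:realize}
(a) If $f$ is admissible, there is a sequence of learning problems with $I_P^{(t)}(W;S)\le I$ in which $X$ takes values in the support of $T$ and $\PP(X=y)\to f(y)\PP(T=y)$ for each $y$. In particular $M\ge\E[f(T)|T|^m]$.

(b) If $f_0\ge0$, $\E f_0(T)\le1$ and $\E f_0(T)^t\le I$, then there is an admissible $f\ge f_0$.
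\end{lemma}

\begin{proof}
(a) If $I=0$, then $f\equiv1$ and the construction below makes $W$ independent of $S$. If $I>0$, approximating $f$ by $(1-\eta)f+\eta$ lets us assume that $f>0$ and $\E f(T)^t<1+I$.

Let $\mathcal W=\{1,\dots,N\}$, and let $Z=(Z^{(1)},\dots,Z^{(N)})$ have independent coordinates distributed as $Y$. Let $y^*$ be the largest value of $Y$. The loss $\ell(w,z)=\sigma(y^*-z^{(w)})$ is nonnegative and $\sigma$-subgaussian. We have $X=T_W$, where $T_w=n^{-1/2}\sum_iZ_i^{(w)}$ are independent copies of $T$.

Select $w$ with probability $f(T_w)/\sum_vf(T_v)$. By symmetry $P_W$ is uniform. With $F_N=f(T_1)/\big(N^{-1}\sum_vf(T_v)\big)$, symmetry also gives
\[
1+I_P^{(t)}(W;S)=\E F_N^t,\qquad \PP(X=y)=\E\big[F_N\one\{T_1=y\}\big].
\]
Now $F_N\le\max f/\min f$, and $F_N\to f(T_1)$ almost surely as $N\to\infty$. Bounded convergence proves the claim.

(b) Choose $\lambda\in[0,1]$ so that $f=\max\{f_0,\lambda\}$ has mean one. Then $\E f(T)^t\le I+\lambda^t$.
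\end{proof}

\begin{lemma}\label{lem:invert}
Let $s_*\ge0$, and let $H$ be positive and locally Lipschitz on $(s_*,\infty)$, with
\[
H(s)\le\min\{n,s-s_*\},\qquad -\frac1{2n}\le(\log H)'(s)\le\frac2{s-s_*}\quad\text{a.e.}
\]
Put $G(s)=\log(1+H(s))$ for $s>s_*$ and $G(s)=(s_*-s)/2$ for $s\le s_*$. Let $\Phi(s)=s+G(s)$. If $z\ge s_*$, $s_0=z-G(z)$ and $A\ge0$, then $s_0\ge s_*$ and
\[
\Phi(s_0+2A+2)\ge z+A,\qquad \Phi(s_0-2A-2)\le z-A .
\]
\end{lemma}

\begin{proof}
For $s>s_*$, the identity $G'=\frac H{1+H}(\log H)'$ gives $-\frac1{2n}\le G'(s)\le\frac2{1+s-s_*}$ a.e. The function $G$ is continuous at $s_*$, so $\Phi$ is Lipschitz on $\mathbb R$ with $\Phi'\ge1/2$ a.e. It therefore suffices to show $|\Phi(s_0)-z|\le1$.

Put $v=z-s_*$. Since $G(z)\le\log(1+\min\{n,v\})$, we have $s_0\ge s_*$. Integrating the bounds on $G'$ over $[s_0,z]$ gives
\[
-2\log\frac{1+v}{1+v-\log(1+v)}\le G(s_0)-G(z)\le\frac{\log(1+n)}{2n}.
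\]
The middle term is $\Phi(s_0)-z$. The right side is at most $1/2$, and the left side is at least $2\log(1-1/e)>-1$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:explicit}}\label{app:main}

We use Lemma~\ref{lem:invert} with $s_*=mq$ and
\[
H(s)=e^{-s/(2n)}\min\Big\{n,\ \Big(1+\frac s{2n}\Big)\frac{(s-mq)^2}{q(s-mq+m)}\Big\}.
\]
The bound $H(s)\le\min\{n,s-mq\}$ follows from $(1+v)e^{-v}\le1$. The logarithmic derivatives of the two branches are
\[
-\frac1{2n}\qquad\text{and}\qquad-\frac1{2n}+\frac1{2n+s}+\frac2{s-mq}-\frac1{s-mq+m},
\]
so the lemma applies. The claim~\eqref{eq:main} is $|M^{2/m}-s_0|\le C$ with $s_0=2D-G(2D)$.

For $x>0$ put $\theta=m/x^2$, $\gamma=1-q\theta$ and $\Delta_x=x^2-mq=\gamma x^2$. When $\Delta_x>0$, put
\[
h=\frac{\sqrt{q(m+\Delta_x)}}{\Delta_x}\ge\frac1x .
\]
Comparing the definitions of $\kappa_n$ and $H$ shows that
\begin{equation}\label{eq:kappaG}
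\kappa_n(x,h)\asymp e^{-G(x^2)/2}.
\end{equation}

\subsection{Upper bound}

Let $x^2>mq$, so that $0<\gamma<1$. Let $Q=Q_W\otimes P_S$ satisfy $D_t(P_{W,S}\|Q)\le D$. We apply H\"older's inequality after subtracting a threshold, as in the dual formula of~\cite[Lemma~1]{dn}:
\begin{equation}\label{eq:holder}
\E|X|^m\le\gamma x^m+e^{D/q}\Big(\E_Q\big(|X|^m-\gamma x^m\big)_+^q\Big)^{1/q}.
\end{equation}
Define
\[
g(u)=\Big(\frac{e^{\theta u}-\gamma}{1-\gamma}\Big)_+^qe^{-u},\qquad K(x)=\sup_Y\int g\big(x(y-x)\big)\,\omega_x(dy),
\]
where the supremum is over standard subgaussian $Y$. The function $g$ is log-concave, with $g(0)=1$ and $g'(0)=0$. Thus $0\le g\le1$, its superlevel sets are intervals, and $K(x)\le1$.

For $y\ge0$ and $u=x(y-x)$ we have $y^m\le x^me^{\theta u}$. Hence
\[
(y^m-\gamma x^m)_+^q\le\big((1-\gamma)x^m\big)^qe^{-x^2/2}\,g(u)\,e^{xy-x^2/2}.
\]
Under $Q$ and conditionally on $W$, both $X$ and $-X$ are sums of the form $T$. Applying the last inequality to each of them in~\eqref{eq:holder} gives
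\begin{equation}\label{eq:master}
M\le x^m\Big[\gamma+(1-\gamma)\big(2K(x)e^{D-x^2/2}\big)^{1/q}\Big].
\end{equation}
Proposition~\ref{prop:explicit} follows from $K\le1$, on letting $x^2\downarrow mq$ for the first bound and $x^2\downarrow2D+2\log2$ for the second.

To estimate $K$ more precisely, put $\nu=1/\theta$ and $b=\nu-q=\Delta_x/m$, so that $\gamma=b/\nu$. The substitution $v=\gamma e^{-\theta u}$ gives a beta integral:
\begin{equation}\label{eq:beta}
\int_{\mathbb R} g(u)\,du=\frac{\nu\gamma^{-b}}{(1-\gamma)^q}\int_0^1(1-v)^qv^{b-1}dv=\frac\nu b\cdot\frac{\varsigma(q)\varsigma(b)}{\varsigma(\nu)} .
\end{equation}
By Stirling's formula $\varsigma(v)\asymp\sqrt{1+v}$ on $(0,\infty)$. As $\nu>q>1$, the integral is of order $\sqrt{\nu q(1+b)}/b=xh$.

Covering an interval $J$ by intervals of length $h$, Theorem~\ref{thm:local}(a) gives $\omega_x(J)\le C(1+|J|/h)\kappa_n(x,h)$. Integrate this over the superlevel sets of $y\mapsto g(x(y-x))$ and use~\eqref{eq:kappaG}:
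\[
K(x)\le C\kappa_n(x,h)\Big(1+\frac1{xh}\int g(u)\,du\Big)\le Ce^{-G(x^2)/2}.
\]
By~\eqref{eq:master}, there is a universal $A\ge0$ such that $M\le x^m$ whenever $x^2>mq$ and $\Phi(x^2)\ge2D+A$. Lemma~\ref{lem:invert} shows that $x^2=s_0+2A+2$ qualifies. Hence $M^{2/m}\le s_0+C$.

\subsection{Lower bound}

Let $x\ge4$; we now allow $x^2\le mq$. Put $h_1=\min\{1,h\}$ if $x^2>mq$ and $h_1=1$ otherwise, and let $\kappa=\kappa_n(x,h_1)$. Take $Y$ from Theorem~\ref{thm:local}(b). Let $\omega^-$ and $\omega^+$ be the normalized restrictions of $\omega_x$ to $[x-h_1,x]$ and $[x,x+h_1]$.

With $u=x(y-x)$, we have $\int e^{-\theta u}d\omega^+\le1\le\int e^{-\theta u}d\omega^-$. So some mixture $\bar\omega$ of $\omega^-$ and $\omega^+$, with expectation $\bar\E$, satisfies
\[
\bar\E e^{-\theta u}=1,\qquad \bar\omega\le C\kappa^{-1}\omega_x,\qquad |u|\le U:=xh_1\quad\bar\omega\text{-a.s.}
\]
Let $f$ be the density of the probability measure $e^{-\theta u}\bar\omega(dy)$ with respect to the law of $T$.

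We first bound its moment. Write $y=x(1+\epsilon)$, where $\epsilon=u/x^2$ and $|\epsilon|\le1/x\le1/4$. Since $\log(1+\epsilon)\ge\epsilon-\epsilon^2$,
\begin{equation}\label{eq:lowmoment}
\big(\E[f(T)|T|^m]\big)^{2/m}=x^2\Big(\bar\E\big[(1+\epsilon)^me^{-m\epsilon}\big]\Big)^{2/m}\ge x^2e^{-2/x^2}\ge x^2-2 .
\end{equation}

We next bound its divergence. We have $f(y)\le C\kappa^{-1}e^{x^2/2+(1-\theta)u}$ and $(t-1)(1-\theta)-\theta=(t-1)\gamma$. Therefore
\begin{equation}\label{eq:lowdiv}
\frac{\log\E f(T)^t}{t-1}\le\frac{x^2}2+\log\frac C\kappa+\mathcal R,\qquad
\mathcal R:=\frac{\log\bar\E e^{(t-1)\gamma u}}{t-1}\le|\gamma|U .
\end{equation}

If $x^2\le mq$, then $\kappa\ge1/2$ by~\eqref{eq:kappa1}, and $\mathcal R\le(mq-x^2)/x\le G(x^2)/2$.

If $x^2>mq$, then $\kappa\ge ce^{-G(x^2)/2}$ by~\eqref{eq:kappa1} and~\eqref{eq:kappaG}, and we claim that $\mathcal R\le2$. We have
\[
(\gamma U)^2\le\frac{q(m+\Delta_x)}{mq+\Delta_x}\le q .
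\]
The middle expression is at most $2$ if $q\le2$ or $\Delta_x\le m$, which proves the claim in those cases. Suppose $q>2$ and $\Delta_x>m$. Hoeffding's lemma gives $\log\bar\E e^{\lambda u}\le\lambda\bar\E u+\lambda^2U^2/2$. Taking $\lambda=-\theta$ shows that $\bar\E u\le\theta U^2/2$. Taking $\lambda=(t-1)\gamma$ then gives
\[
\mathcal R\le\frac{\gamma\theta U^2}2+\frac{(t-1)(\gamma U)^2}2\le\frac{mq}{x^2}\cdot\frac{m+\Delta_x}{2\Delta_x}+\frac t2\le2 .
\]

In every case the right side of the first inequality in~\eqref{eq:lowdiv} is at most $(\Phi(x^2)+A')/2$, for a universal $A'\ge0$. So $f$ is admissible if $\Phi(x^2)\le2D-A'$. By Lemma~\ref{lem:invert} we may take $x^2=s_0-2A'-2$, provided this number is at least $16$. Lemma~\ref{lem:realize} and~\eqref{eq:lowmoment} then give $M^{2/m}\ge s_0-C$. If the number is below $16$, then $s_0\le C$ and the same bound is trivial.

Finally, $f$ is supported on positive values. So for integer $m$ the lower bound also holds for $|\E X^m|$.

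\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix $\varepsilon\in(0,1)$.

\subsection{Part (a), upper bound}

Let $x^2=2D-\log(\pi D)+2\log\varsigma(q)+\varepsilon$. Then $x\to\infty$ and $a=x/\sqrt n\to0$. We use the notation of~\eqref{eq:tilt}; all estimates are uniform in $Y$.

Since $\psi\ge1$ and $\E[|Y|^3e^{|Y|}]\le C$, the tilts of $Y$ with parameter in $[0,1]$ have uniformly bounded third absolute moments. So $(\log\psi)'''$ is bounded on $[0,1]$. Writing $v=(\log\psi)''(a)$ for the variance of $Y$ under $\tP$, we get $\log\psi(a)=va^2/2+O(a^3)$.

Fix $\eta\in(0,1/2)$. If $v\le1-\eta$, then eventually $r^n\le e^{-\eta x^2/4}=o(1/x)$. If $v>1-\eta$, the Berry--Esseen theorem gives $\tP(T\in J)\le|J|/\sqrt{2\pi(1-\eta)}+C/\sqrt n$ for every interval $J$, and $1/\sqrt n=o(1/x)$. In both cases, uniformly in $J$,
\[
\omega_x(J)\le\frac{|J|}{\sqrt{2\pi(1-\eta)}}+o(1/x).
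\]
By~\eqref{eq:beta}, $\int g(u)\,du\to\varsigma(q)$. Integrating over superlevel sets and letting $\eta\to0$ yields
\[
K(x)\le(1+o(1))\frac{\varsigma(q)}{x\sqrt{2\pi}} .
\]
Thus $2K(x)e^{D-x^2/2}\le e^{-\varepsilon/2}+o(1)$, and~\eqref{eq:master} gives $M^{2/m}\le x^2$ eventually.

\subsection{Part (a), lower bound}

Now let $x^2=2D-\log(\pi D)+2\log\varsigma(q)-2q-\varepsilon$. Let $\mathcal N$ be standard normal and $u(y)=(y^2-x^2)_+/2$. For fixed $j>0$,
\[
\E u(\mathcal N)^j=2e^{-x^2/2}\int_0^\infty\frac{u^je^{-u}\,du}{\sqrt{2\pi(x^2+2u)}}=(1+o(1))\frac{2e^{-x^2/2}}{x\sqrt{2\pi}}\,\Gamma(j+1).
\]
Put $f=u^{q-1}/\E u(\mathcal N)^{q-1}$. Since $(q-1)t=q$,
\[
\frac{2\log\E f(\mathcal N)^t}{t-1}=x^2+\log\frac{\pi x^2}2+2q\log q-2\log\Gamma(q+1)+o(1)=2D-\varepsilon+o(1).
\]
So eventually $\E f(\mathcal N)^t<1+I$. Where $f>0$, we have $|y|=\sqrt{x^2+2u}\ge x+u/x-u^2/(2x^3)$. Hence $\E[f(\mathcal N)|\mathcal N|]\ge x+(q+o(1))/x$. By Jensen's inequality,
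\[
\big(\E[f(\mathcal N)|\mathcal N|^m]\big)^{2/m}\ge x^2+2q+o(1).
\]
To transfer this to a learning problem, fix $n$ and $D$, and let $Y$ be a sum of $k$ independent random signs divided by $\sqrt k$. It is standard subgaussian. As $k\to\infty$, $T$ converges in law to $\mathcal N$ with bounded moments of every order. Expectations of continuous functions of polynomial growth therefore converge. So $f/\E f(T)$ is admissible for large $k$, and Lemma~\ref{lem:realize} gives $M\ge\E[f(\mathcal N)|\mathcal N|^m]$. Since $\varepsilon$ is arbitrary, (a) follows.

\subsection{Part (b)}

The assumption implies $D/n\to\infty$, so the upper bound is~\eqref{eq:explicit}. For the lower bound, define $a>0$ by $na^2=2D+2\log2-\varepsilon$. Put $\eta=e^{1-a^2/2}$ and $p=(1-\eta)e^{-a^2/2}$. Then $a\to\infty$ and $n\eta\to0$.

Let $Y$ equal each of $\pm a$ with probability $p$, and $0$ otherwise. We check that $Y$ is standard subgaussian for large $a$. By symmetry take $\lambda\ge0$. For $\lambda\le a/4$,
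\[
\psi(\lambda)-1=2p(\cosh(\lambda a)-1)\le\lambda^2a^2e^{-a^2/4}\le\lambda^2/2 .
\]
For larger $\lambda$, use
\[
\psi(\lambda)e^{-\lambda^2/2}\le e^{-\lambda^2/2}+(1-\eta)e^{-(\lambda-a)^2/2}.
\]
On $[a/4,\,a-1/a]$ the right side is at most $e^{-a^2/32}+e^{-1/(2a^2)}\le1$. For $\lambda\ge a-1/a$ it is at most $\eta+(1-\eta)=1$.

Let $f(y)=\one\{|y|=a\sqrt n\}/(2p^n)$. Then $\E f(T)=1$ and
\[
\frac{\log\E f(T)^t}{t-1}=-\log(2p^n)=D-\frac\varepsilon2+o(1).
\]
So $f$ is eventually admissible, and Lemma~\ref{lem:realize} gives $M^{2/m}\ge na^2=2D+2\log2-\varepsilon$.

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

\subsection{Upper bound for $m\ge2$}

Let $Q$ be as in~\eqref{eq:holder}. For $\rho>0$, the inequality $|y|^\rho\le(\sqrt\rho/e)^\rho e^{\sqrt\rho|y|}$ gives the standard estimate~\cite{bk}
\begin{equation}\label{eq:moments}
\E_Q|X|^\rho\le2(\rho/e)^{\rho/2}.
\end{equation}
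This settles $I=0$. For $I>0$ put $b=2eI^{-1/q}(mq/e)^{m/2}$ and $\zeta=|X|^m/b$. Apply Young's inequality to the product of $dP_{W,S}/dQ$ and $1+\zeta$. It gives
\begin{equation}\label{eq:young}
\E|X|^m\le\frac{bI}t+\frac bq\big(\E_Q(1+\zeta)^q-1\big).
\end{equation}
For $\zeta\ge0$,
\[
(1+\zeta)^q\le1+\sum_{1\le k<q}\binom qk\zeta^k+\zeta^q .
\]
Indeed, with $k_0=\lceil q\rceil-1$, the derivatives of order below $k_0$ agree at zero. Those of order $k_0$ are ordered because $(1+\zeta)^{q-k_0}\le1+\zeta^{q-k_0}$.

Let $\tau(k)=I^{k/q}(k/q)^{(m/2-1)k}$. This is log-convex on $[1,q]$, so $\tau(k)\le\tau(1)+\tau(q)=I^{1/q}q^{1-m/2}+I$. From~\eqref{eq:moments} and $\binom qk\le q^k/k!\le e^{k-1}(q/k)^k$,
\[
\binom qk\E_Q\zeta^k\le\frac2e\,2^{-k}\tau(k),\qquad \E_Q\zeta^q\le2(2e)^{-q}I\le\frac Ie .
\]
Summing gives $\E_Q(1+\zeta)^q-1\le\frac2eI^{1/q}q^{1-m/2}+\frac3eI$. Then~\eqref{eq:young} is at most $4(m/e)^{m/2}+\frac3ebI$, which is the upper bound in~\eqref{eq:small}.

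\subsection{Lower bound}

For $\rho\ge1$ let $x=\max\{4,\sqrt\rho\}$, take $Y$ from Theorem~\ref{thm:local}(b), and put
\[
F(y)=e^{xy-x^2/2}\one\{x\le y\le x+1\}.
\]
By~\eqref{eq:kappa1}, $c\le\E F(T)\le1$. On $[x,x+1]$ we have
\begin{equation}\label{eq:F}
F(y)\ge e^{\rho/2},\qquad y^\rho\ge c\,(\rho/e)^{\rho/2}F(y).
\end{equation}
For $\rho\ge16$ the second inequality follows from $\log(1+\epsilon)\ge\epsilon-\epsilon^2/2$ with $\epsilon=y/x-1\in[0,1/x]$. For $\rho<16$ both sides are of order one.

Taking $\rho=m$ and $f\equiv1$ gives $M\ge c(m/e)^{m/2}$ for every $m\ge1$. Next take $\rho=mq$ and $f_0=(IF)^{1/t}$. Then $\E f_0(T)^t\le I$. By~\eqref{eq:F},
\[
\E f_0(T)\le I^{1/t}e^{-m/2}\le e^{D/q-m/2}\le1,\qquad
\E\big[f_0(T)|T|^m\big]\ge c\,I^{1/t}(mq/e)^{m/2}\,\E F(T).
\]
Lemma~\ref{lem:realize} gives $M\ge cI^{1/t}(mq/e)^{m/2}$. The two lower bounds together prove~\eqref{eq:small}.

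\subsection{The case $1\le m<2$}

The upper bound is the usual second-moment argument (compare~\cite{atr,haru}). For an independent standard normal $\mathcal N$,
\[
\E_Qe^{X^2/4}=\E\,\E_Qe^{\mathcal NX/\sqrt2}\le\E e^{\mathcal N^2/4}=\sqrt2 .
\]
Relative entropy is at most $D_t$, so the Donsker--Varadhan formula gives $\E X^2\le4D+2\log2$. Hence $M\le C(1+D)^{m/2}$.

We have already shown $M\ge c$. Since $D_t$ is nondecreasing in $t$, we have $M_{m,t}(n,D)\ge M_{m,t'}(n,D)$ for $t'=\max\{t,2\}$. For $D\ge2$, Theorem~\ref{thm:main} applies at order $t'$ and gives $M^{2/m}\ge2D-\log(1+2D)-C$. These two bounds imply $M\ge c(1+D)^{m/2}$.

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Apply Lemma~\ref{lem:invert} with $s_*=0$, $H(s)=e^{-s/(2n)}\min\{n,s\}$ and $z=2R$. Then $s_0=\Psi$. Considering $x^2\le n$ and $x^2>n$ separately shows that $\kappa_n(x,1/x)\asymp e^{-G(x^2)/2}$.

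For the upper bound, split $[x,\infty)$ into intervals of length $1/x$. Theorem~\ref{thm:local}(a) gives
\[
\PP(T\ge x)=e^{-x^2/2}\int_{[x,\infty)}e^{-x(y-x)}\omega_x(dy)\le Ce^{-x^2/2}\kappa_n(x,1/x)\sum_{j\ge0}e^{-j}\le Ce^{-\Phi(x^2)/2}.
\]
With $Q$ as in~\eqref{eq:holder}, H\"older's inequality yields, as in~\cite{egi1},
\[
P_{W,S}(|X|\ge x)\le\big(e^DQ(|X|\ge x)\big)^{1/q}\le\big(Ce^{D-\Phi(x^2)/2}\big)^{1/q}.
\]
This is at most $\delta$ when $\Phi(x^2)\ge2R+A$, for a universal $A\ge0$. By Lemma~\ref{lem:invert} we may take $x^2=\Psi+2A+2$.

For the converse, let $x\ge4$. Theorem~\ref{thm:local}(b) provides $Y$ with
\[
p_x:=\PP(T\ge x)\ge e^{-x^2/2-1}\,\omega_x([x,x+1/x])\ge ce^{-\Phi(x^2)/2}.
\]
The assumption $I\ge q-1$ gives $D-\frac{\log I}{t-1}=(q-1)\log(1+1/I)\le1$, so $I^{1/t}\ge e^{(D-1)/q}$. Hence there is a universal $A'\ge0$ such that $\Phi(x^2)\le2R-A'$ implies
\[
\delta':=\min\{1,I^{1/t}p_x^{1/q}\}>\delta .
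\]
The function $f_0(y)=\delta'\one\{y\ge x\}/p_x$ satisfies $\E f_0(T)\le1$ and $\E f_0(T)^t\le I$. Lemma~\ref{lem:realize} therefore gives a learning problem with $I_P^{(t)}(W;S)\le I$ and $\PP(X\ge x)>\delta$. By Lemma~\ref{lem:invert} we may take $x^2=\Psi-2A'-2$ if this number is at least $16$. Otherwise the converse holds trivially with $C=2A'+18$.

\end{document}
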